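# Equilibrium Prices When Everyone Bids the Cloud: An Inverse-Square Law for Thick Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bids for cloud spot instances are usually optimized against a given price distribution. We ask what that distribution is when all users optimize. We study a stationary market of price-taking users who observe the market state. Their jobs come from a fixed finite catalog, have deadlines, may incur recovery times, and can fall back on on-demand instances. We assume light-tailed, short-memory demand and a nondegenerate job mix. We then let the market become *thick*, meaning that the users' total slack $B$ grows relative to the per-slot noise $\sigma$.

In every equilibrium, the price distribution approaches the density $f(p)\propto(\gamma+\Phi(p))^{-2}$. Here $\Phi$ is the integral of the mean excess supply and $\gamma$ solves a scalar equation. Apart from point masses, the possible limits are exactly the densities for which $f^{-1/2}$ is convex. A fixed capacity near full load gives a truncated Pareto law, and smooth elastic supply in a Poisson market gives Student fluctuations. Under a regularity condition on supply, a single-instance job with execution time $t_e$ and deadline $t_s>t_e$ saves $(1+o(1))\,t_e(t_s-t_e)\,\sigma^2(\int\sqrt f)^2/(2B^2)$ relative to running at once, whatever its recovery time.

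**Index Terms:** Cloud pricing, spot instance, deadline, competitive equilibrium, heavy traffic.

## I. Introduction

A cloud user with time to spare before a deadline can wait for a low price. The price, however, is set by the demand of other users who have the same opportunity. A provider therefore needs to know which prices remain once many users act in this way, and a user needs to know what waiting is then worth.

### A. Spot Pricing and Portfolio Bidding

An on-demand instance has a fixed price $\bar\pi$ and is always available. A spot instance has a fluctuating price and is lost when that price exceeds the user's bid. A one-time request then ends. A persistent request resumes later, after a recovery time.

Zheng et al. [2] derived optimal bids for both kinds of request. Zhang, Ghosh and Aggarwal [1] added a deadline and let the user divide the job between spot and on-demand instances. They take the spot prices to be i.i.d., with a given decreasing and Pareto-like density.

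### B. Research Challenges and Contributions

One user does not move the price, but a population of optimizing users does. We make the price in the setting of [1] endogenous. Users may choose when to submit and may re-bid, an extension that [1] proposes for future work.

The difficulty is that the market state records the age and progress of every job, and recovery times make each user's problem non-convex. The equilibrium need not be unique. We avoid computing it, and instead prove two inequalities that every equilibrium satisfies. They match to leading order, which forces the distribution of the price.

The results below concern stationary price-taking equilibria with a public market state. The first three hold under assumptions (A1)–(A3) of Section II as $\sigma/B\to0$.

- **Price distribution:** For every continuous nondecreasing supply curve, the price law approaches an explicit inverse-square density (Proposition 1). The job mix, the interruption rules and the demand noise enter only through the number $\sigma^2/(2B)$.
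- **All possible limits:** A law other than a point mass is a limit of equilibrium price laws if and only if it has a density $f$ with $f^{-1/2}$ convex (Proposition 2). This class contains the densities used in [1].
- **Value of a deadline:** For regular supply curves, we find the exact leading term of each job's saving (Proposition 3). In a Poisson market with a fixed job mix, the savings of all users together stay bounded as the market grows. Prices change slowly, so i.i.d. prices with nonvanishing variance cannot be an equilibrium.
- **A square-root threshold:** In a Poisson market at full load with order $N$ arrivals per slot, the law holds once the flexible jobs number much more than $\sqrt N$ per slot. It fails when they number much less (Proposition 5).

### C. Related Literature

**Cloud market equilibrium:** The price model of [2] takes the bid distribution as given, and its price law inherits its shape from the arrival law. Abhishek, Kash and Key [3] characterize expected payments when users with linear waiting costs bid for priority. Hoy, Immorlica and Lucier [4] study a large market of risk-averse users. These models have no deadline-constrained users who react to the price over time.

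**Storage and demand response:** Competitive storage is known to smooth prices [5], and flexible loads can be aggregated into a virtual battery [6]. Cho and Meyn [7] found equilibrium electricity prices that alternate between two extremes in a market without storage. The closest equilibrium models are those of Gast et al. [8], [9]. They analyze competitive equilibria with storage or flexible loads, prove efficiency, and evaluate the prices numerically. To our knowledge, no earlier work determines the equilibrium price law or the equilibrium savings for jobs with deadlines.

**Brownian control:** Plambeck, Kumar and Harrison [10] reduce delay constraints to a single workload bound in heavy traffic. Ata, Harrison and Shepp [11] solve the drift control problem for a Brownian buffer with one manager. Up to normalization, our equation (2) is their equation for the optimal cost, and (3) is the stationary law of the marginal cost in their model. Our contribution is to prove that this law governs every equilibrium of a decentralized market of deadline jobs, and to derive the characterization and savings above. The use of stationary Taylor expansions follows the generator approach to steady-state approximation [12].

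Section II describes the market, and Section III states the general results. Section IV works out special cases, and Section V concludes. The appendices contain the proofs.

## II. System Model

Time is divided into slots $t\in\mathbb Z$. The public information $\mathcal F_t$ is a filtration that is stationary under an invertible measure-preserving shift. A *process* is a sequence that is stationary under this shift and adapted to $\mathcal F_t$. We often omit the time index inside expectations and write $\Delta v_t=v_t-v_{t-1}$. The spot price $\pi_t$ is a process in $[\underline\pi,\bar\pi]$, where $0<\underline\pi<\bar\pi$. Put $\Pi=\bar\pi-\underline\pi$.

**Jobs.** The *catalog* is a finite set of types. Type $j$ needs $w_j>0$ instance-slots of work and has a finite set of *plans*. A plan is a nonnegative sequence $(x_k,a_k)_{0\le k<n}$. At age $k$, the job holds $x_k$ spot instances and spends $a_k$ on on-demand instances or penalties. A job arriving in slot $t$ thus pays $\sum_k(\pi_{t+k}x_k+a_k)$.

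Write $a=\sum_k a_k$ and $g=w_j-\sum_kx_k$. We require $a\ge\bar\pi g$, so work not bought on the spot market costs at least the on-demand price. A plan is *clean* if $a=g=0$. Every type has a clean plan, and a type is *flexible* if it has more than one.

Let $x_j^-$ and $x_j^+$ be clean plans that minimize and maximize $\sum_k kx_k$. We call them the earliest and latest plans. The *slack* $\ell_j$ is the difference between these two values.

For example, take a single-instance job with execution time $t_e$ and deadline $t_s\ge t_e$, in slots, that may be submitted at any time. Its uninterrupted runs are clean, and
$$\ell_j=t_e(t_s-t_e).$$
This holds for one-time and persistent requests, for any recovery time, and also when bounded lateness is allowed at a positive penalty. Plans can equally describe parallel or multi-stage jobs.

**Users.** A mass $A_{j,t}$ of type-$j$ jobs arrives in slot $t$, where $A_j$ is a nonnegative process with mean $\lambda_j$. The arriving work is $X_t=\sum_jw_jA_{j,t}$. A *strategy* selects the entries of a plan one slot at a time, using current public information and private randomization. A fixed bid with an on-demand fallback is one example. Users are infinitesimal, so randomization splits each cohort in exact proportions. The total spot demand is denoted by $y_t$.

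**Supply.** At price $p$, the supply is $c_t+\mu(p)$. Here $c_t$ is a process normalized by $\mathbb Ec=\mathbb EX$, and $\mu$ is continuous and nondecreasing. Thus $\mu(p)$ is the mean excess supply. It may include capacity released by price-sensitive users who have no deadline. At $\underline\pi$, surplus instances stay idle. At $\bar\pi$, excess demand is served from the on-demand pool.

Let $p^*$ minimize an antiderivative of $\mu$ over $[\underline\pi,\bar\pi]$, and define the convex function
$$\Phi(p)=\int_{p^*}^p\mu(u)\,du\ge0 .$$

**Definition 1.** An *equilibrium* is a price process together with a stationary strategy for each type, such that each strategy minimizes expected cost at these prices and the market clears:
$$\pi_t\in\arg\max_{\underline\pi\le p\le\bar\pi}\{p(y_t-c_t)-\Phi(p)\}.\tag{1}$$

Condition (1) says that demand equals supply at an interior price, is at most supply at $\underline\pi$, and is at least supply at $\bar\pi$.

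Put $B_j=\lambda_j\ell_j$ and $B=\sum_jB_j$. We make three assumptions, with a constant $M\ge1$.

**(A1) Short memory.** There are processes $\xi,Y$ with $X_t-c_t=\xi_t+\Delta Y_t$, where $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, $\mathbb E\xi^2=\sigma^2>0$, and
$$\sum_{k\ge1}\big\|\mathbb E[\xi_k^2\mid\mathcal F_0]-\sigma^2\big\|_2\le M\sigma^2 .$$

**(A2) Light tails.** Each of $A_j-\lambda_j$, $\xi$ and $Y$ satisfies $\mathbb E\exp(|\cdot|/(M\sigma))\le2$.

**(A3) Nondegenerate job mix.** We have $B>0$, and $B_j\ge B/M$ for every flexible type. Write $x(z)=\sum_kx_kz^k$. The polynomials $x(z)-x'(z)$, taken over all pairs of clean plans of a common type, have no common complex zero outside $\{0,1\}$.

Inputs that are i.i.d. over slots satisfy (A1) with $Y=0$. The polynomial condition excludes price patterns to which all users are indifferent. For single-instance jobs, it holds if the flexible execution times have greatest common divisor one. It also holds if some flexible type can be interrupted at no cost.

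**Definition 2.** A sequence of markets is *thick* if they share the catalog, the price bounds and $M$, satisfy (A1)–(A3), and have $\epsilon:=\sigma/B\to0$.

The arrivals, the supply and the curve $\mu$ may all vary along the sequence. The basic example is the *Poisson market*. It has a catalog satisfying the polynomial condition, constant $c_t$, and independent Poisson arrivals with rates proportional to $N$. There $\sigma^2\asymp B\asymp N$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\underline\pi,\ \bar\pi,\ \Pi$ | Price floor, on-demand price, and their difference |
| $\ell_j,\ B$ | Slack of one job, and total slack arriving per slot |
| $\sigma,\ \epsilon$ | Noise in net demand, and $\sigma/B$ |
| $\Gamma$ | $\sigma^2/(2B)$, measured in instances |
| $\mu,\ \Phi$ | Mean excess supply and its integral |
| $S_j,\ S$ | Savings per slot of type $j$ and of all users |

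## III. Equilibrium Prices and Costs

Throughout, we choose an arbitrary equilibrium in each market of a thick sequence. Constants $C$ depend only on the catalog, the price bounds and $M$. Estimates hold for all sufficiently small $\epsilon$.

Let $\Gamma=\sigma^2/(2B)$, and define $\gamma>0$ by
$$\int_{\underline\pi}^{\bar\pi}\frac{dp}{\gamma+\Phi(p)}=\frac1\Gamma .\tag{2}$$
The integral decreases from $\infty$ to $0$ as $\gamma$ grows, so the solution exists and is unique. Put
$$H=\gamma+\Phi,\qquad f(p)=\frac{H(p)^{-2}}{\int_{\underline\pi}^{\bar\pi}H^{-2}},\tag{3}$$
and let $F$ be the distribution function of $f$. The quantity $s=\gamma/\Gamma=\int\gamma/H$ measures its width. We call the sequence *regular* if, after enlarging $M$ if necessary,
$$s\ge\epsilon^M\qquad\text{and}\qquad\int_{\underline\pi}^{\bar\pi}(\gamma/H)^{3/4}\,dp\le Ms .\tag{4}$$
Regularity is automatic when $s$ is bounded away from zero.

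### A. Existence and Basic Estimates

**Lemma 1.** *Every market satisfying (A1) and (A2) has an equilibrium.*

*Proof.* See Appendix A.

Let $S_j\ge0$ be the expected amount per slot that type-$j$ users save relative to always following $x_j^-$, and let $S=\sum_jS_j$. For a single-instance job, this baseline is to bid $\bar\pi$ and run at once. Let $y_t^-$ be the demand when everyone follows the baseline.

Put $\eta=y-c$. Let $\bar a_t$ and $\bar g_t$ be the totals of $a$ and $g$ over the jobs that arrive in slot $t$. Let $\omega$ be the expected mass of those jobs that end up following a plan that is not clean. The cost of the mismatch between demand and supply is
$$\Lambda=\mathbb E[\pi\eta-\Phi(\pi)+\bar a].$$

**Lemma 2.** *For every $p\in[\underline\pi,\bar\pi]$,*
$$S+\Lambda+\mathbb E\Phi(\pi)=\mathbb E[\pi(y^--c)],\qquad \Lambda+\Phi(p)\ge(\bar\pi-p)\,\omega/C.\tag{5}$$
*In particular, $\Lambda\ge0$.*

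*Proof.* See Appendix B.

The next lemma says that users can earn money from any predictable price movement. Put $m=\lceil\epsilon^{-1/2}\rceil$ and
$$\tilde\pi_t=\frac1m\sum_{i=0}^{m-1}\mathbb E[\pi_{t+i}\mid\mathcal F_t].$$
Define the expected declines $D_t=\pi_t-\mathbb E[\pi_{t+1}\mid\mathcal F_t]$ and $\tilde D_t=\tilde\pi_t-\mathbb E[\tilde\pi_{t+1}\mid\mathcal F_t]$. Let $r=\mathbb E\tilde D^+$ and $\delta=\epsilon^{2/5}S+\epsilon^{M+3}B$.

**Lemma 3.** *For every type $j$,*
$$B\,\mathbb E|D|\le C(S+\delta),\qquad B_jr\le S_j+C\delta,\tag{6}$$
$$S+\Lambda+\mathbb E\Phi(\pi)\le\mathbb E[\xi\,\Delta\tilde\pi]+C\delta .\tag{7}$$

*Proof.* See Appendix C.

In the other direction, the users can postpone only about $B$ units of work, so some mismatch is unavoidable.

**Lemma 4.** *Along a regular thick sequence, $\Lambda\ge(1-o(1))\gamma$.*

*Proof.* See Appendix D.

### B. Distribution of the Spot Price

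The following is our main result.

**Proposition 1.** *Along any thick sequence, and for any choice of equilibria:*

*(a) The 1-Wasserstein distance between the law of $\pi_t$ and $F$ tends to zero.*

*(b) If the sequence is regular, then $\sup_p|\mathbb P(\pi_t\le p)-F(p)|\to0$.*

*Proof.* See Appendix E.

Informally, the price behaves like a driftless diffusion with volatility proportional to $H(p)$, reflected at the two price bounds. Such a diffusion has density proportional to $H^{-2}$. Part (b) describes the price even when its fluctuations shrink to zero.

The density $f$ is nonincreasing exactly when $\mu(\underline\pi)\ge0$. The monotone density assumed in [1] therefore corresponds to a market that has enough capacity, on average, at the floor price.

**Proposition 2.** *Consider a probability law on $[\underline\pi,\bar\pi]$ that is not a point mass. It is a weak limit of equilibrium price laws along some thick sequence if and only if it has a density $f_\infty$ such that $f_\infty^{-1/2}$ is convex, with the value $+\infty$ allowed.*

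*Proof.* See Appendix F.

The exponential densities fitted in [1] belong to this class, as does the density proportional to $(\bar\pi-p)^4$ used in its simulations. A density with two separated peaks does not.

### C. Value of a Deadline

**Proposition 3.** *Along any thick sequence, and for any choice of equilibria:*

*(a) $S\le(4+o(1))\Pi\Gamma$, and $\mathbb E(\pi_{t+k}-\pi_t)^2\le Ck\epsilon^2$ for all $k\ge1$.*

*(b) If the sequence is regular, the mean saving of a job of flexible type $j$ is*
$$\frac{S_j}{\lambda_j}=(1+o(1))\;\ell_j\,\frac{\sigma^2}{2B^2}\left(\int_{\underline\pi}^{\bar\pi}\sqrt{f(p)}\,dp\right)^2 .\tag{8}$$

*Proof.* See Appendix E.

Every unit of slack thus earns the same amount. For single-instance jobs, the saving is proportional to $t_e(t_s-t_e)$. To leading order, it depends neither on the recovery time nor on whether the request is one-time or persistent. In the Poisson market $\Gamma$ does not depend on $N$, so all users together save at most the price of a bounded number of instances. These savings measure the gain from timing. The average discount of spot over on-demand instances can remain large.

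By part (a), consecutive prices can be independent only if their variance is $O(\epsilon^2)$. This affects bids computed from a price histogram. With zero recovery time and $t_s>t_e$, the persistent bid of [1] is the $t_e/t_s$ quantile of the price. If the price law converges to one with a density, that bid wins no slot before the deadline with probability tending to $1-t_e/t_s$.

## IV. Special Cases and Numerical Values

### A. Fixed Capacity

Let $\mu$ be constant and put $\theta=\mu/\Gamma=2\mu B/\sigma^2$. Then $H$ is affine, and (2) gives $H(\bar\pi)/H(\underline\pi)=e^\theta$. For affine $H$ we have $\int_u^vH^{-2}=(v-u)/(H(u)H(v))$. Therefore
$$\frac{F(p)}{1-F(p)}=e^{\theta}\,\frac{p-\underline\pi}{\bar\pi-p},\qquad \Big(\int\sqrt f\Big)^2=\Pi\left(\frac{\theta/2}{\sinh(\theta/2)}\right)^2 .\tag{9}$$
Since $s=\Pi|\theta|/(e^{|\theta|}-1)$, the sequence is regular when $\theta$ is bounded. For $\theta>0$, the law is a shifted Pareto law of index one, truncated at $\bar\pi$. A Pareto price law thus arises from light-tailed demand.

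**Table II. Values computed from (9), with the price range scaled to $[0,1]$**

| $\theta$ | Mean price | Median price | $(\int\sqrt f)^2$ |
|---|---|---|---|
| 0 | 0.500 | 0.500 | 1.000 |
| 2 | 0.206 | 0.119 | 0.724 |
| 4 | 0.057 | 0.018 | 0.304 |
| 6 | 0.012 | 0.002 | 0.090 |

### B. Elastic Supply

With fixed capacity, a nondegenerate price requires nearly full load. With elastic supply, no such tuning is needed. The price concentrates, and Proposition 1 gives its fluctuations.

**Proposition 4.** *In the Poisson market, let $\mu=N\mu_0$, where $\mu_0$ is fixed, $p^*$ is interior, and $\mu_0'(p^*)>0$. Then the sequence is regular. With $s_N=\sqrt{2\gamma/\mu'(p^*)}\asymp1/N$, the variable $(\pi_t-p^*)/s_N$ converges in law to the density proportional to $(1+x^2)^{-2}$.*

*Proof.* See Appendix G.

The limit is a scaled Student law with three degrees of freedom.

### C. Number of Flexible Users

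**Proposition 5.** *Fix a catalog that satisfies the polynomial condition in (A3) and has both flexible and nonflexible types, the latter with one plan each. Let $c_t$ be constant and $\mu\equiv0$. Let arrivals be independent and Poisson, with rates proportional to $N$ for nonflexible types and to $N'\le N$ for flexible types. Let $N\to\infty$.*

*(a) If $N'/\sqrt N\to\infty$, the equilibrium price converges to the uniform law on $[\underline\pi,\bar\pi]$.*

*(b) If $N'/\sqrt N\to0$, it converges to the law with mass $1/2$ at each endpoint.*

*Proof.* See Appendix G.

A vanishing fraction of flexible users is therefore enough to determine the price law.

## V. Conclusions and Future Work

Under (A1)–(A3), all stationary competitive equilibria of a thick spot market have asymptotically the same price law, which is the inverse square of a convex function. For regular supply curves, the same law determines what a deadline is worth.

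The model assumes a public market state and prices that clear the market. Historical EC2 prices appear to have been partly set by a hidden reserve price [13], and we make no claim to fit them. Our analysis does not cover users with market power, users who see only past prices, or daily demand cycles comparable in size to $B$. The price law in the transition range $\sigma\asymp B$ also remains open.

## Appendix A: Proof of Lemma 1

Describe a strategy by the fractions of the slot-0 cohort that follow each prefix of each plan. The fraction for a prefix ending at age $k$ is an $\mathcal F_k$-measurable variable in $[0,1]$. The fractions for the one-step extensions of a prefix sum to the fraction for that prefix. Other cohorts use the shifted strategy.

The strategy profiles form a convex, weakly compact subset of a finite product of $L^2$ spaces. So do the $\mathcal F_0$-measurable prices $\pi_0\in[\underline\pi,\bar\pi]$.

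Consider the functional $\mathbb E[\pi_0(y_0-c_0)-\Phi(\pi_0)+\bar a_0]$. It is affine and weakly continuous in the strategies. It is concave and norm-continuous in $\pi_0$, hence weakly upper semicontinuous. By Sion's theorem [14], a functional on two compact convex sets that is convex and lower semicontinuous in one argument, and concave and upper semicontinuous in the other, has a saddle point.

By stationarity, $\mathbb E[\pi_0y_0+\bar a_0]$ is the expected cost of one cohort. The minimizing strategies are therefore optimal for the users. The maximizing price maximizes the integrand almost surely, which is (1). ∎

## Appendix B: Proof of Lemma 2

By stationarity, $S=\mathbb E[\pi y^-]-\mathbb E[\pi y+\bar a]$. This gives the identity in (5).

Next, $\mathbb E\eta=-\mathbb E\bar g$, so (1) gives
$$\Lambda+\Phi(p)\ge\mathbb E[\bar a-p\bar g].$$
A clean plan has $a-pg=0$. A plan with $g>0$ has $a-pg\ge(\bar\pi-p)g$. Every other plan has $a-pg\ge a+\underline\pi|g|>0$. There are finitely many plans, so the inequality in (5) follows. Taking $p=p^*$ gives $\Lambda\ge0$. ∎

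## Appendix C: Proof of Lemma 3

We let $z$ act as the lag operator, $(zv)_t=v_{t-1}$, so that $\Delta=1-z$. Put
$$\mathcal A=(1+z+\dots+z^{m-1})/m,\qquad\beta=\epsilon^{2/5},\qquad\iota=\epsilon^{M+3}B.$$
Let $\|v\|_{\psi_1}=\inf\{u>0:\mathbb Ee^{|v|/u}\le2\}$, which is a norm. We call a stationary sequence $\mathcal N$ a *noise* if $\|\mathcal N\|_{\psi_1}\le C\sqrt\epsilon B$. A noise exceeds $\beta B$ in absolute value with probability at most $2\exp(-\epsilon^{-1/10}/C)$. Since $|D|\le\Pi$, it follows that
$$\mathbb E|D\mathcal N|\le\beta B\,\mathbb E|D|+C\iota .\tag{10}$$
Stationarity also gives, for every integrable process $v$,
$$\mathbb E[\pi\,\Delta v]=\mathbb E[Dv],\qquad\mathbb ED=0 .\tag{11}$$

**Step 1: a deviation.** Let $x,x'$ be distinct clean plans of type $j$ that first differ at age $k$. Then
$$x(z)-x'(z)=z^k(1-z)b(z),\qquad b(0)\ne0 .$$
Let $v$ be a process in $[0,1]$. A user can follow the common prefix and, on reaching age $k$ in slot $t$, continue with $x'$ with probability $v_t$ and with $x$ otherwise. The baseline demand of type $j$ minus its demand under this strategy is
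$$(x_j^--x)(z)A_j+\Delta\,b(z)\big[v\cdot z^kA_j\big].$$
Because $(x_j^--x)(1)=0$, (A2) shows that this equals $\Delta(\lambda_jb(z)v+\mathcal N)$ for an adapted noise $\mathcal N$. No strategy saves more than $S_j$. Hence (10) and (11) give
$$\lambda_j\,\mathbb E[D\,b(z)v]\le S_j+C(\beta B\,\mathbb E|D|+\iota).\tag{12}$$

**Step 2: the drift of the price.** List the polynomials $b_i$ of all such pairs. None vanishes at $0$. The pair $(x_j^-,x_j^+)$ of a flexible type has $b(1)=\ell_j>0$. By (A3), the $b_i$ therefore have no common zero, and there are real polynomials $\hat b_i$ with $\sum_ib_i\hat b_i=1$.

Apply (12) to pair $i$ with
$$v=\tfrac12+\hat b_i(z)\,\mathrm{sgn}(D)/C_0,$$
where the constant $C_0$ is large enough that $v\in[0,1]$. Flexible types have $\lambda_j\asymp B$. Dividing by $\lambda_j$ and summing over $i$ gives
$$B\,\mathbb E|D|\le C(S+\beta B\,\mathbb E|D|+\iota).$$
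Since $\beta\to0$, we obtain $B\,\mathbb E|D|\le C(S+\iota)$. This proves the first part of (6). It also shows that the error terms in (10) and (12) are at most $C\delta$.

**Step 3: the smoothed price.** Every integrable process $v$ satisfies $\mathbb E[\tilde\pi v]=\mathbb E[\pi\,\mathcal Av]$. Applying this to $\Delta v$ gives $\mathbb E[\tilde Dv]=\mathbb E[D\,\mathcal Av]$.

Use (12) for the pair $(x_j^-,x_j^+)$ with $v=\mathcal A\mathbf 1\{\tilde D>0\}$, so that $\mathbb E[Dv]=r$. Since $|\Delta v|\le1/m$, the difference $\lambda_jb(z)v-B_jv$ is a noise. Thus $B_jr\le S_j+C\delta$. For nonflexible types this inequality is trivial.

Finally, write
$$y^--c-\mathcal A\xi=\sum_j(x_j^-(z)-w_j)(A_j-\lambda_j)+\Delta Y+(1-\mathcal A)\xi .$$
The polynomial $(1-\mathcal A)/(1-z)$ has fewer than $m$ coefficients, all in $[0,1]$, and $m\sigma\le2\sqrt\epsilon B$. So the right side is $\Delta\mathcal N$ for an adapted noise $\mathcal N$. By (10) and (11),
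$$\mathbb E[\pi(y^--c)]\le\mathbb E[\tilde\pi\xi]+C\delta=\mathbb E[\xi\,\Delta\tilde\pi]+C\delta .$$
Together with (5), this is (7). ∎

## Appendix D: Proof of Lemma 4

We first record two facts that are also used in Appendix E.

Put $\Xi_t=\sum_{k\ge1}\mathbb E[\xi_{t+k}^2-\sigma^2\mid\mathcal F_t]$. Then $\Xi_{t-1}=\mathbb E[\xi_t^2-\sigma^2+\Xi_t\mid\mathcal F_{t-1}]$. For every bounded process $v$, stationarity and (A1) give
$$\big|\mathbb E[v_{t-1}(\xi_t^2-\sigma^2)]\big|=\big|\mathbb E[\Xi_t\,\Delta v_t]\big|\le M\sigma^2\|\Delta v\|_2 .\tag{13}$$

Next, define $h(x)=H(p^*+sx)/\gamma$ on $\mathcal I=[(\underline\pi-p^*)/s,(\bar\pi-p^*)/s]$. This function is convex and continuously differentiable, with minimum $h(0)=1$. By (2) and (4),
$$\int_{\mathcal I}h^{-1}=1,\qquad\int_{\mathcal I}h^{-3/4}\le M,\qquad Z:=\int_{\mathcal I}h^{-2}\in[M^{-4},1].\tag{14}$$
The lower bound on $Z$ follows from Hölder's inequality, $1\le(\int h^{-3/4})^{4/5}Z^{1/5}$.

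**Step 1: the backlog stays near $[0,B]$.** Let $u_t(k)$ be the number of spot instances held at age $k$ by the cohort of slot $t$. Define the backlog
$$R_t=\sum_{i=0}^{n-1}\sum_{k>i}u_{t-i}(k).$$
Then $\Delta R=X-\bar g-y=\xi+\Delta Y-\eta-\bar g$.

Let $R'$ be the same quantity after every plan that is not clean is replaced by the earliest plan of its type. Put $R''=R-R'$, so that $\mathbb E|R''|\le C\omega$. Let $R^-$ be the backlog under the baseline. By (A2), $R^--\mathbb ER^-$ is a noise.

Write $R_t'-R_t^-=\sum_{i<n}e_{t-i}(i)$, where $e_t(i)$ is the contribution of cohort $t$ at age $i$. Only flexible types contribute, so $\|e_t(i)\|_{\psi_1}\le CB$. Since $\sum_i\sum_{k>i}x_k=\sum_kkx_k$, we have
$$0\le\sum_ie_t(i)\le\sum_j\ell_jA_{j,t}.$$
The right side is $B$ plus a noise. Each $\mathcal A(z^i-1)e(i)$ is also a noise, because it consists of at most $2n$ terms with coefficients $\pm1/m$. Hence the distance from $\mathcal A(R'-R^-)$ to $[0,B]$ is a noise.

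Now define
$$W=z^n\mathcal A(R'-Y)+\frac{1-z^n\mathcal A}{1-z}\,\xi-\mathbb ER^- .$$
Plans are completed within $n$ slots, so $W$ is adapted. The middle term is a noise, so the distance from $W$ to $[0,B]$ is a noise. Since $\Delta\mathcal A=(1-z^m)/m$, the increment $\Delta W$ is a noise as well. Moreover,
$$\Delta W=\xi-Q,\qquad Q=z^n\mathcal A(\eta+\bar g+\Delta R'').\tag{15}$$

**Step 2: a test price.** Fix $\tau\in(0,1/2)$ and put $\kappa=\tau/(2M^4)$. By (14),
$$\int_{\mathcal I}(h-\tau)^{-1}\ge1+\tau Z\ge1+2\kappa.$$
For $u\in[0,1]$, define $\chi(u)$ by $\int_{\min\mathcal I}^{\chi(u)}(h-\tau)^{-1}=u+\kappa$. Then $\chi'=h(\chi)-\tau$.

Suppose that $x=\chi(u)\ge0$. The integral of $1/h$ to the right of $x$ is at least $\kappa/2$, and to the right of $x+\kappa/4$ it is at least $\kappa/4$. On these two ranges, $h\ge h(x)$ and $h\ge\kappa h'(x)/4$ respectively. By (14),
$$h(x)\le(2M/\kappa)^4,\qquad \kappa h'(x)/4\le(4M/\kappa)^4 .$$
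The case $x\le0$ is symmetric. Therefore $\varphi=p^*+s\chi$ maps $[0,1]$ into $[\underline\pi,\bar\pi]$, is increasing, and satisfies
$$\Gamma\varphi'=(1-\tau)\gamma+\Phi(\varphi),\qquad|\varphi'|+|\varphi''|\le C_\tau s .\tag{16}$$
Extend $\varphi$ by constants outside $[0,1]$. Let $V$ be an antiderivative of $\varphi$, which is convex.

**Step 3: comparison.** Put $K=(1+4\beta)B$, $U=(W+2\beta B)/K$ and $\hat U_t=U_{t-1}+\xi_t/K$. By (15) and convexity, $V(U_t)\ge V(\hat U_t)-\varphi(\hat U_t)Q_t/K$. Taking expectations gives
$$\mathbb E[\varphi(\hat U)Q]\ge K\,\mathbb E\big[V(\hat U_t)-V(U_{t-1})-\varphi(U_{t-1})\xi_t/K\big].$$

The integrand on the right is nonnegative. With probability $1-o(1)$, both $U_{t-1}$ and $\hat U_t$ lie in $[0,1]$. On that event, the integrand is at least
$$\frac{v_{t-1}\xi_t^2}{2K^2}-C_\tau s\frac{|\xi_t|^3}{K^3},$$
where $v_t$ is $\varphi'$ evaluated at the projection of $U_t$ onto $[0,1]$. Since $\Delta W$ is a noise, $\|\Delta v\|_2=o(s)$. Using (A2), (13) and (16), we obtain
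$$\mathbb E[\varphi(\hat U)Q]\ge\Gamma\,\mathbb Ev-o(\gamma)=(1-\tau)\gamma+\mathbb E\Phi(\varphi(\hat U))-o(\gamma).\tag{17}$$
The last step uses that $\Phi\circ\varphi$ is $C_\tau\gamma$-Lipschitz, by (16).

For an upper bound, note that every slot $t$ and every $p\in[\underline\pi,\bar\pi]$ satisfy
$$p(\eta_t+\bar g_t)\le\Phi(p)+\pi_t\eta_t-\Phi(\pi_t)+\bar a_t .$$
This follows from (1) and $pg\le a$. Apply it with $p=\varphi(\hat U)$ to each lagged term of $Q$. In the term containing $\Delta R''$, which has mean zero, we may replace $\varphi$ by $\varphi-\varphi(0)$. This gives
$$\mathbb E[\varphi(\hat U)Q]\le\mathbb E\Phi(\varphi(\hat U))+\Lambda+C(\bar\pi-\varphi(0))\,\omega/m .$$
By (5) and (16), the last term is at most $C(\Lambda+C_\tau\gamma)/m$. Comparing with (17) yields $\liminf\Lambda/\gamma\ge1-\tau$. Finally, let $\tau\to0$. ∎

## Appendix E: Proof of Propositions 1 and 3

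**Proof of Proposition 3(a).** Stationarity gives
$$\mathbb E(\Delta\tilde\pi)^2=2\,\mathbb E[\tilde D(\tilde\pi-\underline\pi)]\le2\Pi r.$$
Hence $\mathbb E[\xi\Delta\tilde\pi]\le\sigma\sqrt{2\Pi r}\le2\Pi\Gamma+Br/2$. Summing (6) over types gives $Br\le S+C\delta$. Substitute both bounds into (7). Since $\delta=o(S+\Gamma)$ and $\Lambda\ge0$, we get
$$S/2+\Lambda+\mathbb E\Phi(\pi)\le(2+o(1))\Pi\Gamma .\tag{18}$$
This bounds $S$. By (6), $\mathbb E|D|\le C\epsilon^2$, and so
$$\mathbb E(\pi_{t+k}-\pi_t)^2=2\sum_{i=0}^{k-1}\mathbb E[\pi_tD_{t+i}]\le Ck\epsilon^2 .$$

**Proof of Propositions 1(b) and 3(b).** Assume regularity, and rescale:
$$P=\frac{\tilde\pi-p^*}{s},\quad J=\frac{\Delta P}{\epsilon},\quad\zeta=\frac\xi\sigma,\quad d=\frac{B\tilde D}{\gamma},\quad\rho=\mathbb Ed^+=\frac{Br}{\gamma},\quad\hat S=\frac S\gamma .$$
Jensen's inequality gives $\mathbb E\Phi(\pi)\ge\mathbb E\Phi(\tilde\pi)=\gamma(\mathbb Eh(P)-1)$. By (4), $\delta/\gamma=o(1+\hat S)$. Lemmas 3 and 4 therefore give
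$$\rho\le\hat S+o(1+\hat S),\qquad\hat S+\mathbb Eh(P)\le2\,\mathbb E[J\zeta]+o(1+\hat S).\tag{19}$$

For a continuous function $q$ on $\mathcal I$, put
$$G_q(x)=\int_{\min\mathcal I}^xq,\qquad\langle q\rangle_t=2\int_0^1(1-u)\,q(P_{t-1}+u\Delta P_t)\,du .$$
Thus $\langle q\rangle_t$ is an average of $q$ between $P_{t-1}$ and $P_t$. Apply Taylor's formula to an antiderivative of $G_q$. Using stationarity and $\mathbb E[\Delta P_t\mid\mathcal F_{t-1}]=-\epsilon^2d_{t-1}/2$, we obtain the exact identity
$$\mathbb E[d\,G_q(P)]=\mathbb E[J^2\langle q\rangle].\tag{20}$$

*Step 1: a priori bounds.* Let $T=\hat S+\mathbb Eh(P)\ge1$ and $h_*=h(P_{t-1})+h(P_t)$. Take $q=h^{-3/4}$ in (20). Then $\mathbb E[J^2\langle q\rangle]\le M\rho$. Convexity of $h$ gives $1/\langle q\rangle\le h_*^{3/4}$.

All moments of $\zeta$ are bounded, so Hölder's inequality gives $\mathbb E[\zeta^2h_*^{3/4}]\le CT^{3/4}$. By (19) and the Cauchy–Schwarz inequality, $T\le CT^{7/8}+o(T)$. Hence $T\le C$ and $\rho\le C$.

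It follows that $h_*$ and $J$ are bounded in probability, so $\Delta P\to0$ in probability. Also, $\zeta^2h_*^{3/4}$ is bounded in $L^{8/7}$ and is thus uniformly integrable along the sequence.

*Step 2: completing the square.* Fix $L\ge1$. Terms $o(1)$ may now depend on $L$, but constants $C$ do not. Put
$$q_0=\max\{h^{-1},h^{-3/4}/L\},\qquad q(x)=\max_{x'\in\mathcal I}\{q_0(x')-L|x-x'|\}.$$
Then $q$ is $L$-Lipschitz and $q_0\le q\le1$. Each positive superlevel set of $q$ lies within distance $1/L$ of the corresponding superlevel set of $q_0$, which is an interval. Consequently,
$$1\le I:=\int_{\mathcal I}q\le1+(M+2)/L .$$

Write $\bar q=\langle q\rangle$. Both $1/\bar q_t$ and $1/q(P_{t-1})$ are at most $Lh_*^{3/4}$, and their difference tends to zero in probability. For each fixed $L'$, the process $v=\min\{1/q(P),L'\}$ satisfies $\|\Delta v\|_2\to0$ and $v\le h(P)$. Apply (13) to $v$, and then let $L'\to\infty$ using the uniform integrability from Step 1. This gives
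$$\mathbb E[\zeta^2/\bar q]\le\mathbb Eh(P)+o(1).\tag{21}$$

Define two nonnegative errors,
$$\mathcal E_1=\mathbb E\big[d^+(I-G_q(P))+d^-G_q(P)\big],\qquad\mathcal E_2=\mathbb E\big(J\sqrt{\bar q}-\zeta/\sqrt{\bar q}\big)^2 .$$
By (20), $\mathbb E[J^2\bar q]=I\rho-\mathcal E_1$. Expanding $\mathcal E_2$ gives
$$2\,\mathbb E[J\zeta]=I\rho+\mathbb E[\zeta^2/\bar q]-\mathcal E_1-\mathcal E_2 .$$
With (19) and (21), we find
$$\rho-o(1)\le\hat S,\qquad\hat S+\mathcal E_1+\mathcal E_2\le I\rho+o(1).$$
Therefore
$$|\hat S-\rho|+\mathcal E_1+\mathcal E_2\le C/L+o(1).\tag{22}$$

*Step 3: identifying the law.* Let $\psi$ satisfy $|\psi|\le1$ and have a fixed Lipschitz constant. The estimates below are uniform over such $\psi$. We evaluate both sides of (20) for the function $\psi q^2$.

Since $|\psi q^2|\le q$, we have $|G_{\psi q^2}|\le G_q$ and $|G_{\psi q^2}-\int\psi q^2|\le I-G_q$. The left side of (20) is therefore within $\mathcal E_1$ of $\rho\int\psi q^2$.

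For the right side, the Cauchy–Schwarz inequality gives $\mathbb E|J^2\bar q-\zeta^2/\bar q|\le C\sqrt{\mathcal E_2}$. Since $|\langle\psi q^2\rangle|\le\bar q$, the right side is within $C\sqrt{\mathcal E_2}$ of
$$\mathbb E\big[\zeta^2\langle\psi q^2\rangle/\bar q^{\,2}\big]=\mathbb E[\zeta_t^2\psi(P_{t-1})]+o(1)=\mathbb E\psi(P)+o(1).$$
The first equality uses $\Delta P\to0$ and uniform integrability. The second uses (13).

Finally, $\int|q^2-h^{-2}|\le2(I-1)$. Let $\epsilon\to0$ and then $L\to\infty$ in these estimates and in (22). We obtain
$$\mathbb E\psi(P)=\rho\int_{\mathcal I}\psi\,h^{-2}+o(1),\qquad\hat S=\rho+o(1).\tag{23}$$
The choice $\psi\equiv1$ gives $\rho=(1+o(1))/Z$.

*Step 4: conclusions.* By (6),
$$\mathbb E|\pi-\tilde\pi|\le m\,\mathbb E|D|\le Cm\gamma/B=o(s).$$
So (23) also holds with $(\pi-p^*)/s$ in place of $P$. The density $h^{-2}/Z$ is at most $M^4$. Approximating indicators of half-lines by Lipschitz functions now proves Proposition 1(b).

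By (6), $S_j\ge B_jr-o(\gamma)$ for every $j$. By (23), $\sum_jS_j=Br+o(\gamma)$. Hence $S_j=B_jr+o(\gamma)$ for every $j$. A flexible type has $B_jr\ge\rho\gamma/M$, and $\rho\ge1-o(1)$, so
$$\frac{S_j}{\lambda_j}=(1+o(1))\,\ell_j\,\frac{\Gamma}{B}\,\frac sZ .$$
A change of variables in (3) gives $(\int\sqrt f)^2=s/Z$. This proves (8).

**Proof of Proposition 1(a).** By passing to subsequences, we may assume either that $s$ is bounded away from zero or that $s\to0$. In the first case the sequence is regular, and part (b) implies part (a) because the price range is bounded.

Suppose that $s\to0$. Fix $p$ and put $u=\Pi\Gamma+\Phi(p)$. Between $p^*$ and $p$, the convex function $\Phi$ lies below the line that rises from $0$ to $u$. By (2),
$$\frac1\Gamma\ge\frac{|p-p^*|}{u}\log\Big(1+\frac u\gamma\Big),\qquad\text{so}\qquad|p-p^*|\le\frac{\Pi+\Phi(p)/\Gamma}{\log(1+\Pi/s)} .$$
By (18), $\mathbb E\Phi(\pi)\le3\Pi\Gamma$. By the Cauchy–Schwarz inequality, $\int\Phi f\le\int H^{-1}/\int H^{-2}\le\Pi\Gamma$. Both laws are thus within Wasserstein distance $4\Pi/\log(1+\Pi/s)\to0$ of the point mass at $p^*$. ∎

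## Appendix F: Proof of Proposition 2

Suppose that the price laws converge to a law that is not a point mass. The last paragraph of Appendix E shows that $s$ stays bounded away from zero.

The functions $\gamma/H$ are unimodal with values in $(0,1]$. By Helly's selection theorem, a subsequence converges pointwise to a function $u$. Then $1/u$ is convex, being a pointwise limit of convex functions, and $\int u=\lim s>0$. By dominated convergence, $f\to u^2/\int u^2$ in $L^1$. Proposition 1 identifies this density with the limit law.

Conversely, suppose that $\Psi=f_\infty^{-1/2}$ is convex, and take its lower semicontinuous version. Its minimum is positive. Otherwise convexity would give $\Psi(p)\le C'|p-p_0|$ on one side of some point $p_0$, and $f_\infty$ would not be integrable. The Moreau envelopes
$$\Psi_k(p)=\min_u\{\Psi(u)+k(p-u)^2\}$$
are convex and continuously differentiable. They are bounded below by $\min\Psi$ and increase pointwise to $\Psi$.

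Take any thick sequence, such as the Poisson market. In its $k$-th market, let $H$ be the multiple of $\Psi_k$ for which $\int1/H=1/\Gamma$, and choose the supply curve $\mu=H'$. Then (2) gives $\gamma=\min H$, and (3) gives $f\propto\Psi_k^{-2}$. These densities converge to $f_\infty$ in $L^1$. Lemma 1 and Proposition 1(a) complete the proof. ∎

## Appendix G: Proof of Propositions 4 and 5

**Proposition 4.** Since $p^*$ is interior, $\mu_0(p^*)=0$. The ratio $\mu_0(p)/(p-p^*)$ lies between two positive constants, so $\Phi(p)\asymp N(p-p^*)^2$ on the whole price interval.

We have $\Gamma\asymp1$ and $\gamma\le\Pi\Gamma$. The integral in (2) is thus of order $(\gamma N)^{-1/2}$, which gives $\gamma\asymp s\asymp s_N\asymp1/N\asymp\epsilon^2$. Moreover, $\int(\gamma/H)^{3/4}=O(\sqrt{\gamma/N})=O(s)$. So the sequence is regular.

Finally, $H(p^*+s_Nx)/\gamma\to1+x^2$ for each $x$, and this ratio is bounded below by a positive multiple of $1+x^2$. Dominated convergence and Proposition 1(b) give the limit. ∎

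**Proposition 5.** Here $\sigma\asymp\sqrt N$ and $B\asymp N'$. In case (a) the sequence is thick and $\Phi\equiv0$, so Proposition 1 gives the uniform law.

In case (b), only flexible users can depart from the baseline. Hence $\mathbb E|y-y^-|\le CN'=o(\sqrt N)$. The baseline demand $y_t^-$ is a fixed weighted sum of independent Poisson variables, with mean $c_t$ and variance of order $N$. By the central limit theorem, each of the events $y_t<c_t$ and $y_t>c_t$ has probability tending to $1/2$. By (1), the price is $\underline\pi$ on the first event and $\bar\pi$ on the second. ∎
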